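\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\om}[1]{#1_{\Omega_1}}

\begin{document}

\title{A Summation Proof of Convergence of the Relaxation Modulus-Based
Method for the Implicit Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article gives a short, self-contained proof of the convergence
theorem of Kumar, Deepmala and Das for the relaxation modulus-based method for
the implicit complementarity problem, for both $P$-matrices and
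$H_+$-matrices. Adding up the inequalities between consecutive steps bounds the
total length of the iteration. This replaces the bounds on inverses, the
Perron--Frobenius theory and the norm estimates of earlier proofs. Existence and
uniqueness of the solution are proved instead of assumed. Examples show that the
sign conventions used tacitly in the original proofs cannot be dropped.
\end{abstract}

\section{Introduction}

The implicit complementarity problem (ICP) goes back to work of Bensoussan and
Lions on impulse control; see Pang \cite{Pang} for its basic theory. For
$A\in\R^{n\times n}$, $q\in\R^n$ and $\zeta:\R^n\to\R^n$, the problem
ICP$(q,A,\zeta)$ asks for $z\in\R^n$ with
\begin{equation}\label{icp}
Az+q\ge0,\qquad z-\zeta(z)\ge0,\qquad (z-\zeta(z))^T(Az+q)=0 .
\end{equation}
The case $\zeta=0$ is the linear complementarity problem (LCP).

In 2010, Bai \cite{Bai} introduced modulus-based matrix splitting methods for
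the LCP. Zhang and Ren \cite{ZR} extended the analysis to $H$-splittings, and Li
\cite{Li} allowed two diagonal parameter matrices. Hong and Li \cite{HL} carried
the methods over to the ICP, where they were developed in \cite{WCS}, \cite{ZV}
and \cite{LDY}. In 2023, Kumar, Deepmala and Das \cite{KDD} studied a version
with a diagonal relaxation matrix $\phi$. Their main result is its global
convergence, under one condition for $P$-matrices \cite[Theorem 4.1]{KDD} and
under three conditions for $H_+$-matrices \cite[Theorems 4.2--4.4]{KDD}.

The proof in \cite{KDD} assumes that the ICP has a unique solution, inverts the
matrix of the iteration and estimates a spectral radius. For $H_+$-matrices this
takes Ostrowski's inequality $|X^{-1}|\le\cmp{X}^{-1}$, a comparison theorem for
$M$-matrices, a Perron--Frobenius bound and Hu's estimate of
$\|X^{-1}Y\|_\infty$. The simplest argument of this kind known to us is that of
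Sengar, Kumar and Deepmala \cite[Theorem 4.4 and Corollary 4.2]{SKD}, which
treats the LCP. It rests on Ostrowski's inequality, the regular splitting
theorem, the monotonicity of the spectral radius, the fact that $H_+$-matrices
are $P$-matrices, and the solvability theorem for LCPs with a $P$-matrix.

The proof below uses none of these results. We leave the step inequality in the
implicit form $Hd_{j+1}\le Ed_j$ and sum it over $j$ (Lemma \ref{sum}). The
hypotheses enter through the defining property $C^{-1}\ge0$ of an $M$-matrix.
The reformulation and the triangle inequalities are those of \cite{KDD} and its
predecessors. What becomes simpler is the passage from them to convergence. For
$P$-matrices that passage was already short, and the gain there is that
solvability need not be assumed.

Theorems 4.1 and 4.4 of \cite{KDD} are obtained with fewer hypotheses. Theorems
4.2 and 4.3 of \cite{KDD} are obtained as their proofs read them. Those proofs
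treat $\phi$ and the parameter $\beta$ as nonnegative, and the second places a
bracket differently from its statement. We show that the two statements are
false without these conventions.

Section 2 fixes the notation and proves two lemmas. Section 3 derives the
fixed-point equation and states the method. Section 4 proves convergence and
gives the examples, and Section 5 concludes.

\section{Preliminaries}

We use the following notation, which follows \cite{KDD}.
\begin{itemize}
\item Absolute values, maxima and inequalities are taken entrywise. The spectral
radius is $\rho(\cdot)$, the unit vectors are $e_i$, and $e=(1,\dots,1)^T$.
\item $A=M-N$ is a splitting. Also $A=D-L-U=D-B$, where $D$ is diagonal and $L$,
$U$ are strictly lower and strictly upper triangular.
\item $\gamma>0$ is a scalar, $\Omega_1,\Omega_2$ are positive diagonal
matrices, and $\phi$ is a real diagonal matrix. We write $\om{X}=X\Omega_1$.
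\item Throughout, $\Psi\ge0$ is a matrix with
$|\zeta(x)-\zeta(y)|\le\Psi|x-y|$ for all $x,y\in\R^n$.
\end{itemize}

\begin{defn}
The comparison matrix $\cmp{X}$ has diagonal entries $|x_{ii}|$ and off-diagonal
entries $-|x_{ij}|$. A $Z$-matrix has no positive off-diagonal entry. A
$P$-matrix has only positive principal minors.
\end{defn}

\begin{defn}
A matrix $C$ is \emph{monotone} if it is nonsingular and $C^{-1}\ge0$. An
$M$-matrix is a monotone $Z$-matrix. An $H_+$-matrix is a matrix with positive
diagonal whose comparison matrix is an $M$-matrix. An $H$-splitting $M-N$ is one
for which $\cmp{M}-|N|$ is an $M$-matrix.
\end{defn}

The first lemma is standard. Its parts (2) and (3) serve only to translate the
hypotheses of \cite{KDD}.

\begin{lem}\label{elem}
\begin{enumerate}
\item[(1)] $\cmp{X}|y|\le|Xy|$ for all $y$. In particular, $X$ is nonsingular if
$\cmp{X}\ge C$ for a monotone matrix $C$.
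\item[(2)] If $T\ge0$ and $\rho(T)<1$, then $I-T$ is monotone.
\item[(3)] A $Z$-matrix $C$ with $Cv>0$ for some $v>0$ is monotone.
\end{enumerate}
\end{lem}

\begin{proof}
(1) This is the triangle inequality in each row. If $Xy=0$, it gives
$C|y|\le0$, so $y=0$.

(2) We have $(I-T)^{-1}=\sum_{j\ge0}T^j\ge0$.

(3) Let $Cy\ge0$, and let $t=\min_j y_j/v_j$ be attained at $i$. The vector
$y-tv\ge0$ vanishes at $i$, so $0\le(Cy)_i\le t(Cv)_i$ and $t\ge0$. Thus
$Cy\ge0$ implies $y\ge0$. Hence $C$ has trivial kernel and $C^{-1}\ge0$.
\end{proof}

The next lemma is the whole convergence argument.

\begin{lem}\label{sum}
Let $F:\R^n\to\R^n$ be continuous and satisfy
\[
H\,|F(x)-F(y)|\le E\,|x-y|\qquad\text{for all }x,y\in\R^n,
\]
where $E\ge0$ and $H-E\ge C$ for a monotone matrix $C$. Then $F$ has exactly one
fixed point, and every sequence $x^{(k+1)}=F(x^{(k)})$ converges to it.
\end{lem}

\begin{proof}
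Put $d_j=|x^{(j+1)}-x^{(j)}|$ and $s=d_0+\dots+d_k$. Adding the inequalities
$Hd_{j+1}\le Ed_j$ for $0\le j<k$ gives $H(s-d_0)\le Es$. Hence
\begin{equation}\label{length}
Cs\le(H-E)s\le Hd_0,\qquad\text{and so}\qquad s\le C^{-1}Hd_0 .
\end{equation}
The bound does not depend on $k$, so $\sum_j d_j$ converges. Therefore $x^{(k)}$
converges, and its limit is a fixed point by continuity. Two fixed points $x,y$
satisfy $C|x-y|\le(H-E)|x-y|\le0$, so $x=y$.
\end{proof}

\begin{rem}
The ingredients of this lemma are classical. The case $H=I$ is Perov's
contraction principle \cite{Perov}; see also \cite[Section 13.1]{OR}. Bounding
partial sums by a nonnegative inverse is the device behind the convergence
theorem for weak regular splittings \cite[Section 2.4]{OR}. Inequalities between
consecutive steps were used for the LCP by Ahn \cite{Ahn}, together with a
spectral radius condition. Here the partial sums are those of the steps
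themselves, so that $H$ is never inverted.
\end{rem}

\section{Main results}

Put $R=\Omega_2+\om{M}+\om{\phi}$. The fixed-point equation of \cite{KDD} is
\begin{equation}\label{fp}
Rx=(\om{N}+\om{\phi})x+(\Omega_2-\om{A})|x|-\gamma A\zeta(z)-\gamma q .
\end{equation}
When $A$ is nonsingular, define
\[
z(x)=A^{-1}\bigl(\gamma^{-1}\Omega_2(|x|-x)-q\bigr),
\]
and let $f(x)$ be the right side of Equation \eqref{fp} with $z=z(x)$. The
following is \cite[Theorem 3.1]{KDD}, with the relation between $x$ and $z$ made
explicit.

\begin{thm}\label{equiv}
A vector $z$ solves ICP$(q,A,\zeta)$ if and only if Equation \eqref{fp} holds
for some $x$ with $\Omega_1(|x|+x)=\gamma(z-\zeta(z))$. If $A$ is nonsingular,
the solutions are exactly the vectors $z(x)$ with $Rx=f(x)$.
\end{thm}

\begin{proof}
Let
\[
r_1=\Omega_1(|x|+x)-\gamma(z-\zeta(z)),\qquad
r_2=\Omega_2(|x|-x)-\gamma(Az+q).
\]
The pairs $(|x|+x,\,|x|-x)$ are exactly the pairs of nonnegative vectors with
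disjoint supports. So $z$ solves \eqref{icp} if and only if $r_1=r_2=0$ for some
$x$. The right side of \eqref{fp} minus its left side is $r_2-Ar_1$. Hence,
under \eqref{fp}, $r_1=0$ implies $r_2=0$. For nonsingular $A$ the converse also
holds, and $r_2=0$ means $z=z(x)$.
\end{proof}

\begin{mthd}[{\cite[Method 3.1]{KDD}}]\label{method}
Choose $x^{(0)}\in\R^n$. For $k=0,1,2,\dots$, compute $z^{(k)}=z(x^{(k)})$ and
solve $Rx^{(k+1)}=f(x^{(k)})$.
\end{mthd}

Step 1 in \cite{KDD} prints $\Omega$ for $\Omega_2$. We omit the stopping test,
since the theorems concern the infinite sequence. The accelerated overrelaxation
(NRMAOR) method is the case
\begin{equation}\label{aor}
M=\tfrac1\alpha(D-\beta L),\qquad
N=\tfrac1\alpha\bigl((1-\alpha)D+(\alpha-\beta)L+\alpha U\bigr).
\end{equation}

We need one estimate for $f$. Put
\[
G=|A|\Psi|A^{-1}|\Omega_2,\qquad
K=|\om{N}+\om{\phi}|+|\Omega_2-\om{A}|+2G .
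\]
Since $\bigl||x|-|y|\bigr|\le|x-y|$, we have
$\gamma|z(x)-z(y)|\le2|A^{-1}|\Omega_2|x-y|$. The triangle inequality, applied
to the three nonconstant terms of $f$, now gives
\begin{equation}\label{lip}
|f(x)-f(y)|\le K|x-y| .
\end{equation}

\section{Convergence analysis}

We call Method \ref{method} \emph{globally convergent} if $A$ and $R$ are
nonsingular, ICP$(q,A,\zeta)$ has exactly one solution $z^*$, and
$z^{(k)}\to z^*$ for every $x^{(0)}$. By Theorem \ref{equiv} and the continuity
of $z(\cdot)$, this holds whenever the map $F=R^{-1}f$ is defined and Lemma
\ref{sum} applies to it. We start with \cite[Theorem 4.1]{KDD}.

\begin{thm}\label{P}
Let $A$ be a $P$-matrix, or any nonsingular matrix, and let $R$ be nonsingular.
If $T=|R^{-1}|K$ satisfies $\rho(T)<1$, then Method \ref{method} is globally
convergent.
\end{thm}

\begin{proof}
By \eqref{lip}, $|F(x)-F(y)|\le T|x-y|$. Apply Lemma \ref{sum} with $H=I$, $E=T$
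and $C=I-T$, which is monotone by Lemma \ref{elem}(2).
\end{proof}

We turn to $H_+$-matrices. Put $\Delta=\max\{\om{D}-\Omega_2,\,0\}$.

\begin{thm}\label{H}
Let $A$ be an $H_+$-matrix and $\phi\ge0$. If
\[
\cmp{\om{M}}-|\om{N}|-\Delta-G\ \ge\ C
\]
for some $M$-matrix $C$, then Method \ref{method} is globally convergent.
\end{thm}

\begin{proof}
The matrix $A$ is nonsingular by Lemma \ref{elem}(1). We have $c_{ii}>0$,
because $1=(CC^{-1})_{ii}\le c_{ii}(C^{-1})_{ii}$. So $|m_{ii}|>|n_{ii}|$, which
together with $m_{ii}-n_{ii}=a_{ii}>0$ forces $m_{ii}>0$. Comparing entries
gives
\[
\cmp{R}=\Omega_2+\cmp{\om{M}}+\om{\phi},\qquad
|\Omega_2-\om{A}|=\Omega_2-\cmp{\om{A}}+2\Delta .
\]
As $|\om{N}+\om{\phi}|\le|\om{N}|+\om{\phi}$, it follows that
\begin{equation}\label{gap}
\cmp{R}-K\ \ge\ \cmp{\om{M}}-|\om{N}|+\cmp{\om{A}}-2\Delta-2G .
\end{equation}
Since $\cmp{A}\ge\cmp{M}-|N|$, the right side is at least $2C$.

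Thus $\cmp{R}-K$, and with it $\cmp{R}$, is bounded below by a monotone matrix.
By Lemma \ref{elem}(1) and \eqref{lip}, $R$ is nonsingular and
\[
\cmp{R}\,|F(x)-F(y)|\le|f(x)-f(y)|\le K|x-y| .
\]
Apply Lemma \ref{sum} with $H=\cmp{R}$ and $E=K$.
\end{proof}

\begin{coro}\label{cor}
Let $A$ be an $H_+$-matrix. Method \ref{method} is globally convergent in each
of the following cases:
\begin{enumerate}
\item[(1)] $\phi\ge0$, $\Omega_2\ge\om{D}$, and $\cmp{\om{M}}-|\om{N}|-2G$ is an
$M$-matrix;
\item[(2)] $\phi$ is any diagonal matrix and, for some $v>0$,
\[
\bigl(\cmp{\om{M}+\om{\phi}}-|\om{N}+\om{\phi}|-\Delta-G\bigr)v>0 .
\]
\end{enumerate}
\end{coro}

\begin{proof}
In Theorem \ref{H}, take for $C$ the matrix in the hypothesis. In case (1) we
have $\Delta=0$ and $G\ge0$. In case (2), $C$ is an $M$-matrix by Lemma
\ref{elem}(3), and we replace $(M,N,\phi)$ by $(M+\phi,N+\phi,0)$, which does
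not change the method.
\end{proof}

Case (1) is \cite[Theorem 4.2]{KDD} with $\phi\ge0$. Case (2) contains both
parts of \cite[Theorem 4.4]{KDD}: take $v=Ve$ for the positive diagonal matrix
$V$ given there, and note that $\Delta=0$ in the first part and
$\Delta=\om{D}-\Omega_2$ in the second. The separate assumptions of an
$H$-splitting and of diagonal dominance are not needed. Next comes
\cite[Theorem 4.3]{KDD}, in the form used in its proof.

\begin{thm}\label{AOR}
Let $A$ be an $H_+$-matrix, $\phi\ge0$, $\Omega_2\ge\om{D}$, $\alpha>0$ and
$\beta\ge0$. Put $J=\om{D}^{-1}(|\om{B}|+G)$. If
$\max\{\alpha,\beta\}\,\rho(J)<\min\{1,\alpha\}$, then the NRMAOR method is
globally convergent.
\end{thm}

\begin{proof}
Let $a=\min\{1,\alpha\}$ and $b=\max\{\alpha,\beta\}$. By \eqref{aor},
\[
\alpha\bigl(\cmp{M}-|N|+\cmp{A}\bigr)=2aD-2b|L|-2\alpha|U| .
\]
The diagonal of $M$ is positive, so \eqref{gap} holds with $\Delta=0$. As
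$\alpha\le b$, it gives
\[
\cmp{R}-K\ \ge\ \tfrac{2a}{\alpha}\,\om{D}\bigl(I-\tfrac ba J\bigr).
\]
The right side is monotone by Lemma \ref{elem}(2), so the last paragraph of the
proof of Theorem \ref{H} applies.
\end{proof}

\begin{rem}
The linear rate of convergence is not lost. Let $x^*$ be the fixed point in
Lemma \ref{sum}. Starting \eqref{length} at step $k$ gives the error bound
$|x^{(k)}-x^*|\le\sum_{j\ge k}d_j\le C^{-1}Hd_k$. Hence
$t_k=\sum_{j\ge k}\|d_j\|_1$ satisfies $t_k\le c\,(t_k-t_{k+1})$ with
$c=\max\{1,\|C^{-1}H\|_1\}$, that is, $t_{k+1}\le(1-1/c)\,t_k$.
\end{rem}

The proofs are now complete. It remains to show that Theorems 4.2 and 4.3 of
\cite{KDD} cannot be taken literally. In both examples below,
\[
\gamma=2,\quad q=e,\quad \Omega_1=\Omega_2=\omega I,\quad
\zeta(z)=Qz,\quad \Psi=|Q| .
\]
Put $x^*=-e/\omega$. For $x<0$ we have
\[
z(x)=-\omega A^{-1}(x-x^*),\qquad
f(x)-Rx=-2\omega(I-AQA^{-1})(x-x^*).
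\]
Suppose that $R$ is nonsingular and that $S=M+\phi+AQA^{-1}$ has a null vector
$y\ne0$. Then $Ry=\omega(I-AQA^{-1})y$, so $F(x^*+ty)=x^*-ty$ for all small
$|t|$. Started at such a point with $t\neq0$, the sequence $z^{(k)}$ alternates
between two distinct vectors and does not converge.

\begin{exa}
Let $n=4$, $\omega=1$ and $\tau=0.51$. Let $L$ have ones on the subdiagonal and
zeros elsewhere, and take
\[
A=M=I-L,\qquad N=0,\qquad \phi=-0.49\,I,\qquad Q=-\tau^4e_1e_4^T .
\]
Then $A$ is an $H_+$-matrix, $\Omega_2=\om{D}$, and
$\cmp{M+\phi}-|N+\phi|=0.02\,I-L$ is an $M$-matrix. With $p=(1,2,2,2)^T$ we have
$G=\tau^4(e_1+e_2)e^T=\tau^4Ape^T$. So the $Z$-matrix
\[
\cmp{M}-|N|-2G=A(I-2\tau^4pe^T)
\]
is an $M$-matrix, because $\rho(2\tau^4pe^T)=14\tau^4<0.95$. All printed
hypotheses of \cite[Theorem 4.2]{KDD} hold, and the ICP has a unique solution by
Corollary \ref{cor}(1) applied with $\phi=0$. However,
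$S=A(\tau I-L+Q)A^{-1}$ is singular, since the middle factor annihilates
$(\tau^3,\tau^2,\tau,1)^T$. As $R=1.51\,I-L$ is nonsingular, the method cycles.
Thus $\phi\ge0$ cannot be omitted from Corollary \ref{cor}(1).
\end{exa}

\begin{exa}
The statement of \cite[Theorem 4.3]{KDD} does not restrict the signs of $\phi$
and $\beta$, and it has $J'=\om{D}^{-1}|\om{B}|+G$ in place of $J$. Each of
these three differences admits a counterexample with $\alpha=1$.
\begin{enumerate}
\item[(1)] Take $n=1$, $A=1$, $Q=0$, $\phi=-1$ and $\omega=\beta=1$. Here
$J'=J=0$.
\item[(2)] Take $n=2$, $A=I-e_2e_1^T$, $Q=\frac14e_1e_2^T$, $\phi=0$, $\omega=1$
and $\beta=-4$. Here $J'=J=e_2e_1^T+\frac14ee^T$ has spectral radius
$(1+\sqrt5)/4$, and $S$ is similar to
$M+Q=\left(\begin{smallmatrix}1&1/4\\4&1\end{smallmatrix}\right)$.
\item[(3)] Take $n=1$, $A=1$, $Q=-1$, $\phi=0$, $\omega=\frac12$ and $\beta=1$.
Here $J'=\frac12$, while $J=1$.
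\end{enumerate}
In each case the printed hypotheses hold, $R$ is nonsingular and $S$ is
singular, so the method cycles.
\end{exa}

\section{Conclusion}

The convergence of the relaxation modulus-based method follows from the triangle
inequality and one summation. The conditions for $P$-matrices, for
$H_+$-matrices and for the NRMAOR splitting are different choices of the
matrices in Lemma \ref{sum}. The same lemma proves that the ICP has a unique
solution, and it yields an error bound and a linear rate.

\begin{thebibliography}{99}

\bibitem{Ahn} B.H. Ahn.
Solution of nonsymmetric linear complementarity problems by iterative methods.
\emph{Journal of Optimization Theory and Applications}, 33:175--185, 1981.

\bibitem{Bai} Z.-Z. Bai.
Modulus-based matrix splitting iteration methods for linear complementarity
problems. \emph{Numerical Linear Algebra with Applications}, 17:917--933, 2010.

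\bibitem{HL} J.-T. Hong and C.-L. Li.
Modulus-based matrix splitting iteration methods for a class of implicit
complementarity problems. \emph{Numerical Linear Algebra with Applications},
23:629--641, 2016.

\bibitem{KDD} B. Kumar, Deepmala, and A.K. Das.
New relaxation modulus based iterative method for large and sparse implicit
complementarity problem. arXiv:2306.03563, 2023.

\bibitem{LDY} N. Li, J. Ding, and J.-F. Yin.
Modified relaxation two-sweep modulus-based matrix splitting iteration method
for solving a class of implicit complementarity problems.
\emph{Journal of Computational and Applied Mathematics}, 413:114370, 2022.

\bibitem{Li} W. Li.
A general modulus-based matrix splitting method for linear complementarity
problems of $H$-matrices. \emph{Applied Mathematics Letters}, 26:1159--1164,
2013.

\bibitem{OR} J.M. Ortega and W.C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
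Academic Press, 1970.

\bibitem{Pang} J.-S. Pang.
The implicit complementarity problem. In \emph{Nonlinear Programming 4}, pages
487--518. Academic Press, 1981.

\bibitem{Perov} A.I. Perov.
On the Cauchy problem for a system of ordinary differential equations (in
Russian). \emph{Priblizhen. Metody Reshen. Differ. Uravn.}, 2:115--134, 1964.

\bibitem{SKD} A.K.S. Sengar, B. Kumar, and Deepmala.
Solving large-scale sparse linear complementarity problems using a relaxed
shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949, 2026.

\bibitem{WCS} A. Wang, Y. Cao, and Q. Shi.
Convergence analysis of modulus-based matrix splitting iterative methods for
implicit complementarity problems.
\emph{Journal of Inequalities and Applications}, 2018.
doi:10.1186/s13660-017-1593-7.

\bibitem{ZR} L.-L. Zhang and Z.-R. Ren.
Improved convergence theorems of modulus-based matrix splitting iteration
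methods for linear complementarity problems.
\emph{Applied Mathematics Letters}, 26:638--642, 2013.

\bibitem{ZV} H. Zheng and S. Vong.
A modified modulus-based matrix splitting iteration method for solving implicit
complementarity problems. \emph{Numerical Algorithms}, 82:573--592, 2019.

\end{thebibliography}
\end{document}
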